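# The Vital Core Connectivity Problem with Overlapping Cores

Claude

*Autonomous unpublished manuscript*

**Abstract**

A family of vertex sets, the *vital cores*, is given in a complete graph with non-negative edge costs. We seek a cheapest multi-subgraph in which each core induces a graph of prescribed edge connectivity. Suppose that every requirement is at least $l$ and that every edge lies inside at most $\Delta$ cores. For $\Delta=1$ a ratio of $1+O(1/l)$ is known, and we ask what overlap costs. For all $l\ge1$ and $\Delta\ge2$ we show that the integrality gap of the cut relaxation is
$$1+\Theta\Big(\sqrt{\tfrac{\ln\Delta}{l}}+\tfrac{\ln\Delta}{l}\Big),$$
and we give a randomized polynomial-time algorithm that attains this ratio in expectation. In particular, two overlapping cores already force a gap of $1+\Omega(1/\sqrt l)$. For every fixed even $l$ and fixed $\Delta\ge4$, it is NP-hard to improve the excess over 1 by more than a constant factor. Lastly, for laminar families of any depth, with arbitrary requirements, we obtain expected ratio $\min\{15,\ 1+O(\sqrt{\ln(2l)/l})\}$.

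## 1 Introduction

A network often serves several groups of centres, each of which must stay well connected even when every centre outside it is lost. A link between two centres that belong to several groups is paid for once and serves them all. We study how well such a network can be designed.

Boyd and Cameron [3] introduced the *vital core connectivity problem* (VCC). It asks for a cheapest $k$-edge connected multi-subgraph in which one set $V^*$ induces an $l$-edge connected graph, where $l\le k$. They give ratios of $\frac83$, $\frac{19}6$ and $\frac52$, according to the values of $k$ and $l$. They also solve the case of several *disjoint* cores when $k=l=1$. This leaves the question of what changes when the cores overlap.

The *overlapping vital core problem* (OVC) is defined as follows. We are given a complete graph $G=(V,E)$, costs $c\in\mathbb R^E_{\ge0}$, a family $\mathcal C$ of distinct subsets of $V$ called *cores*, and a positive integer $r(C)$ for each core. The set $V$ may itself be a core. We must find an optimal integer solution of
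$$\begin{aligned}\text{minimize}\quad&cx\\ \text{subject to}\quad&x(\delta_{G[C]}(S))\ge r(C)\quad\text{for all }C\in\mathcal C,\ \emptyset\ne S\subsetneq C,\\ &x\ge0.\end{aligned}\tag{1}$$
We write OVC$(l,\Delta)$ for the instances in which every requirement is at least $l$ and no edge has both ends in more than $\Delta$ cores. Thus VCC belongs to OVC$(l,2)$. Put
$$\rho(l,\Delta)=\sqrt{\frac{\ln\Delta}{l}}+\frac{\ln\Delta}{l}.$$

We prove the following, with absolute constants throughout.

- For all $l\ge1$ and $\Delta\ge2$, the integrality gap of (1) on OVC$(l,\Delta)$ is $1+\Theta(\rho(l,\Delta))$. A randomized algorithm attains this ratio in expectation (Theorems 5 and 12).
- For some $\alpha_0>0$, every fixed even $l$ and every fixed $\Delta\ge4$, it is NP-hard to approximate OVC$(l,\Delta)$ within $1+\alpha_0\rho(l,\Delta)$ (Theorem 6).
- If no edge lies in more than $\Delta^*$ pairwise *incomparable* cores, the expected ratio is $1+O(\rho(l,2l\Delta^*))$, however deeply the cores are nested. For laminar families it is also at most 15 (Theorem 15 and Corollary 16).

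To the best of our knowledge, the effect of overlap on this problem at higher connectivity has not been studied. The closest work is as follows.

**OVC and Multi-$k$-edge Connectivity**

With a single core, OVC is the $k$-edge connected spanning multi-subgraph problem. Karger [10] obtained the ratio $1+O(\sqrt{\log|V|/k})$ by independent sampling. Karlin, Klein, Oveis Gharan and Zhang [12] obtained $1+O(1/\sqrt k)$ by sampling spanning trees. Hershkowitz, Klein and Zenklusen [8] reached $1+O(1/k)$ relative to (1), and proved this order optimal unless P = NP. Kumar and Swamy [14] improved the constant.

These results settle $\Delta=1$, where the cores share no edges. Applied core by core, however, they lose a factor of $\Delta$. Our lower bound shows that the rounding theorem of [8], which preserves cost and loses only a constant amount of connectivity, has no analogue for two overlapping cores. Our upper bound shows that independent sampling, which treats all cores at once, can be freed of its dependence on $|V|$.

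**OVC and Subgraph Connectivity Constraints**

When all requirements equal 1, the problem is known as subset interconnection design. Korach and Stern [13] treat the case where the solution must be a tree. Angluin, Aspnes and Reyzin [1] give logarithmic upper and lower bounds in general. Bounds logarithmic in the overlap are known for covering several submodular constraints [5]. We therefore claim no novelty for the $O(\log\Delta)$ bound at $l=1$.

**OVC and Covering Integer Programs**

The ratio $1+O(\rho(l,\Delta))$ is known for 0/1 covering programs with right-hand sides at least $l$ and column sums at most $\Delta$; see Chen, Harris and Srinivasan [7]. Our algorithm follows the round-and-fix scheme used for such programs by Chekuri and Quanrud [6]. The difficulty here is that one core contributes exponentially many constraints. The lower bound for small $\Delta$ does not come from these programs either: for fixed $\Delta$ their gap is $1+O(1/l)$, by the argument of Beck and Fiala [2].

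The paper is organized as follows. Section 2 proves the lower bounds, Section 3 gives the algorithm, and Section 4 extends it to nested cores.

As for notation, $x(F)=\sum_{e\in F}x_e$ and $t^+=\max\{t,0\}$. We write $[n]=\{1,\dots,n\}$, and identify a non-negative integer vector with a multi-subgraph. A *cut* is a set $\delta(S)$ with $S$ a non-empty proper subset of the vertices. For $s\in\mathbb R^h$, let $g(s)=\max\{0,-s_1,\dots,-s_h\}$. The function $g$ is convex and 1-Lipschitz in the maximum norm.

## 2 Complexity of OVC; and Lower Bounds on the Integrality Gap

Both lower bounds come from one construction. Some cores test sums along the root-leaf paths of a tree, and one further core tests sums among siblings. The sibling tests make the path sums behave like random walks, whose deviations must then be paid for. The pairing of paths with sibling sets is taken from the non-2-colourable hypergraph of Pach, Tardos and Tóth [15].

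### 2.1 A Family of Instances

Fix $l$. A *pattern* consists of a finite set $Q$, maps $\pi_1,\dots,\pi_h:Q\to[n]$, and a divisor $d$ of $n$. The sets $\pi_i^{-1}(j)$ are its *classes*. Partition $[n]$ into *blocks* of size $d$.

Take a rooted tree of depth $d$ in which the children of each internal node are labelled bijectively by $[n]^h$. Let $v_0,\dots,v_d$ be a uniformly random root-leaf path, let $\sigma_t$ be the label of $v_t$, and let $P(v)$ be the probability that the path visits $v$. A *link* is a pair $(v,\tau)$, with $v$ an internal node and $\tau\in Q$.

There are two kinds of *stations*. Each station $p$ has a weight $\omega_p$, an index set $I_p$, and a set of links $S_i(p)$ for each $i\in I_p$.

- Every leaf $p$ is a station, with $\omega_p=P(p)$ and $I_p=[h]$. In terms of the path to $p$,
$$S_i(p)=\{(v_{t-1},\tau):t\in[d],\ \pi_i(\tau)=\sigma_t(i)\}.$$
- Every pair $p=(v,B)$, with $v$ internal and $B$ a block, is a station, with $\omega_p=P(v)/n$, $I_p=\{0\}$ and
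$$S_0(p)=\{(v,\tau):\pi_1(\tau)\in B\}.$$

The weights of each kind sum to 1. For each $i$, the stations with $i\in I_p$ can be ordered so that those with $e\in S_i(p)$ are consecutive, for every link $e$. For $i=0$ any order works. For $i\ge1$, sort the children of every node by the $i$-th coordinate of their labels, and read the leaves from left to right.

We now build the graph. Each link becomes an edge on two new vertices. Each station $p$ becomes a path on three new vertices, with *trunk edges* $p',p''$.

For each $i\in\{0,\dots,h\}$, let $p_1,\dots,p_N$ be the ordered stations with $i\in I_p$, and add new vertices $u_0,\dots,u_N$. Join $u_{j-1}$ and $u_j$ by *free edges* to the first and last vertex of the path $p_j$, respectively. If a link belongs to exactly $S_i(p_a),\dots,S_i(p_b)$, join one of its ends to $u_{a-1}$ and the other to $u_b$, again by free edges. The core $C_i$ consists of $u_0,\dots,u_N$, the vertices of $p_1,\dots,p_N$, and the ends of all links. Its requirement is $l$.

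Free edges cost 0. Links and trunk edges are priced so that a vector $z$ supported on these three types of edges costs
$$cz=\sum_p\omega_p\Big(z_{p'}+z_{p''}+\frac1{|I_p|}\sum_{i\in I_p}z(S_i(p))\Big).\tag{2}$$
Every other edge costs $5l$. Taking $l$ copies of all free and trunk edges is feasible and costs $4l$, so no optimal integer solution uses an edge of cost $5l$. We ignore those edges from now on.

Each free edge lies in only one core. Contracting the free edges of $G[C_i]$ therefore leaves a path of trunk edges, with the links as chords. A cut of this graph that contains just one trunk edge, belonging to station $p$, consists of that edge together with $S_i(p)$.

**Lemma 1** *Suppose that some $x\in\mathbb R^Q_{\ge0}$ gives every class weight $l/(2d)$. Then (1) has a solution of cost $3l$. If $x$ is integer and $l$ is even, then (1) has an integer solution of cost $3l$.*

**Proof:** Give value $l$ to free edges, $l/2$ to trunk edges, and $x_\tau$ to each link $(v,\tau)$. Every $S_i(p)$ is made up of $d$ classes, so it has weight $l/2$. A cut that avoids the free edges contains either two trunk edges, or one trunk edge and a set $S_i(p)$. Hence the vector is feasible. Each bracket in (2) equals $3l/2$, and the weights sum to 2. ■

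Now let $z$ be a feasible integer solution, and put $\Gamma=cz-3l$. For $t\in[d]$ and $i\in[h]$, define
$$\mu_t=\frac1n\sum_{\tau\in Q}z_{(v_{t-1},\tau)},\qquad Y_{t,i}=\sum_{\tau:\,\pi_i(\tau)=\sigma_t(i)}z_{(v_{t-1},\tau)}-\mu_t .$$
Given $v_{t-1}$, the coordinates of $Y_t$ are independent and have mean zero. Put
$$M=\sum_tY_t,\qquad D=\mathbb E\sum_t\Big|\mu_t-\frac l{2d}\Big|.$$

**Lemma 2** *We have $D\le\Gamma$ and $\mathbb E\,g(M)\le\frac32\Gamma$.*

**Proof:** For a station $p$, let $s_i=z(S_i(p))-l/2$ for $i\in I_p$. Feasibility gives
$$z_{p'}+z_{p''}\ge l,\qquad z_{p'}+s_i\ge l/2,\qquad z_{p''}+s_i\ge l/2 .$$
So the bracket in (2) is at least $3l/2+\varphi(s)$, where $\varphi(s)=2g(s)+\sum_is_i/|I_p|$. Notice that $\varphi\ge0$, and that $\varphi(s)=|s|$ when $|I_p|=1$.

Fix an internal node $v$ and let $\mu=\frac1n\sum_\tau z_{(v,\tau)}$. By the triangle inequality, the stations $(v,B)$ together contribute at least $P(v)\,|\mu-l/(2d)|$ to $\Gamma$. Hence
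$$\Gamma\ge D+\mathbb E\,\varphi(s),$$
where $s$ is now the vector belonging to the random leaf. In particular, $\Gamma\ge D$.

At this leaf, $s_i=M_i+\sum_t(\mu_t-l/(2d))$, and $\mathbb EM_i=0$. Thus $\mathbb E\varphi(s)\ge2\,\mathbb Eg(M)-3D$, and so $2\,\mathbb Eg(M)\le\Gamma+2D\le3\Gamma$. ■

### 2.2 A Comparison with Random Walks

For $a>0$, call a mean-zero random variable $Y$ *$a$-spread* if there is an event $A$ with $0<\Pr[A]<1$ such that $\mathbb E[Y\mid A]\le-a$ and $\mathbb E[Y\mid A^c]\ge a$. Put
$$\lambda(d,h)=\tfrac1{50}\sqrt{d\cdot\min\{d,\log_{24}(h+1)\}}.$$

**Lemma 3** *Let $Y_1,\dots,Y_d$ be martingale differences in $\mathbb R^h$ whose coordinates are conditionally independent given the past. Let $b$ be the number of steps at which some coordinate is not conditionally $a$-spread. Then*
$$\mathbb E\,g(Y_1+\dots+Y_d)\ge a\,\big(\lambda(d,h)-\mathbb Eb\big).$$

**Proof:** If $Y$ is $a$-spread and $f$ is convex, then $\mathbb Ef(Y)\ge\frac12(f(a)+f(-a))$. To see this, use Jensen's inequality to replace $Y$ by its two conditional means. Both lie outside $(-a,a)$, where $f$ is at least the affine function that agrees with it at $\pm a$.

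Let $W_j$ be a sum of $j$ independent uniform vectors in $\{-1,1\}^h$, and put $U_t(s)=\mathbb E\,g(s+aW_{d-t})$. Each $U_t$ is convex and 1-Lipschitz. Condition on the past at step $t$, and let $s=Y_1+\dots+Y_{t-1}$.

If all coordinates are $a$-spread, replace them one at a time by independent uniform signs $\pm a$. This gives $\mathbb E\,U_t(s+Y_t)\ge U_{t-1}(s)$. Otherwise, $\mathbb E\,U_t(s+Y_t)\ge U_t(s)\ge U_{t-1}(s)-a$. Summing over $t$,
$$\mathbb E\,g(Y_1+\dots+Y_d)\ge a\,\mathbb E\,g(W_d)-a\,\mathbb Eb.$$

It remains to show that $\mathbb Eg(W_d)\ge\lambda(d,h)$. Let $m=\min\{d,1+\lfloor\log_{24}h\rfloor\}$, and divide the $d$ steps into $m$ groups, each of size at least $d/(2m)$. By the Paley–Zygmund inequality and symmetry, a sum of $j$ signs is at most $-\sqrt{j/2}$ with probability at least $1/24$. So each coordinate of $W_d$ is at most $-\frac12\sqrt{dm}$ with probability at least $24^{-m}\ge1/(24h)$. Some coordinate is this small with probability at least $1-e^{-1/24}\ge1/25$. Hence $\mathbb Eg(W_d)\ge\sqrt{dm}/50\ge\lambda(d,h)$. ■

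### 2.3 The Lower Bounds

When $\ln\Delta$ is much larger than $l$, ordinary set cover suffices.

**Lemma 4** *A set cover instance with sets of size at most $\Delta$ can be transformed in polynomial time into an instance of OVC$(l,\Delta)$ with the following properties. An integer or fractional cover of size $s$ gives a solution of (1), of the same type, of cost $ls$. An integer solution of cost $s$ gives a cover of size at most $s$.*

**Proof:** Represent each set by an edge of cost 1 on two new vertices. For each element, form a core of requirement $l$ from two new vertices and the ends of the edges whose sets contain it. Join one new vertex at cost 0 to all first ends, and the other at cost 0 to all second ends. Give every remaining edge a cost larger than the number of sets.

Apart from these expensive edges, a core requires exactly that its set-edges have total value at least $l$. Both claims follow. ■

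**Theorem 5 (Lower Bound on the Integrality Gap)** *For all $l\ge1$ and $\Delta\ge2$, the integrality gap of (1) on OVC$(l,\Delta)$ is $1+\Omega(\rho(l,\Delta))$. For $\Delta=2$ this holds with just two cores, both of requirement $l$.*

**Proof:** Take the pattern with $Q=[l]$, $n=d=l$, $h=\Delta-1$, and every $\pi_i$ the identity. The instance has $\Delta$ cores. By Lemma 1 with $x\equiv\frac12$, the optimum of (1) is at most $3l$.

Let $z$ be an optimal integer solution. If $|\mu_t-\frac12|\le\frac14$, then $|Y_{t,i}|\ge\frac14$ because $z$ is integer, so $Y_{t,i}$ is $\frac14$-spread. Thus Lemma 3 applies with $a=\frac14$ and $\mathbb Eb\le4D\le4\Gamma$. With Lemma 2 it gives
$$\tfrac32\Gamma\ge\tfrac14\lambda(l,h)-\Gamma.$$
Hence $\Gamma\ge\lambda(l,h)/10$, and the gap is at least
$$1+\frac1{1500}\min\Big\{1,\sqrt{\frac{\log_{24}\Delta}{l}}\Big\}.$$
This proves the theorem when $\ln\Delta\le4l$.

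Otherwise, choose $m$ with $2^{m-1}\le\Delta<2^m$. Consider the standard instance in which the non-zero vectors of $\mathbb F_2^m$ are covered by the sets $\{u:u\cdot v=1\}$, $v\neq0$. Its fractional optimum is below 2 and its integer optimum is at least $m$. By Lemma 4 the gap is at least $m/(2l)\ge1+\rho(l,\Delta)/8$. ■

For hardness we use two known results.

- Petrank [16]: there is a constant $\gamma\in(0,1)$ for which it is NP-hard to distinguish 3-dimensional matching instances on $[n]^3$ that have a perfect matching from those in which every matching has at most $(1-\gamma)n$ triples.
- Trevisan [18]: for every sufficiently large fixed $\Delta$, set cover with sets of size at most $\Delta$ is NP-hard to approximate within $\frac12\ln\Delta$.

**Theorem 6 (Hardness of Approximation)** *There is a constant $\alpha_0>0$ such that, for every fixed even $l\ge2$ and fixed $\Delta\ge4$, it is NP-hard to approximate OVC$(l,\Delta)$ within $1+\alpha_0\rho(l,\Delta)$.*

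**Proof:** Let $d=l/2$, $h'=\lfloor(\Delta-1)/3\rfloor$ and $h=3h'$. Take an instance of Petrank's problem. Replacing it by $d$ disjoint copies, we may assume that $d$ divides $n$. Let $Q$ be its set of triples, and for each $j\in[h']$ let $\pi_{3j-2},\pi_{3j-1},\pi_{3j}$ be the three coordinate maps. The resulting instance has at most $\Delta$ cores, and has polynomial size because $d$ and $h$ are fixed.

If there is a perfect matching, Lemma 1 gives an integer solution of cost $3l$. Suppose instead that every matching has at most $(1-\gamma)n$ triples, and let $z$ be an optimal integer solution. Put
$$Y'_{t,j}=\tfrac13\,(Y_{t,3j-2}+Y_{t,3j-1}+Y_{t,3j}),\qquad M'=\sum_tY'_t .$$
The coordinates of $Y'_t$ are conditionally independent, and $g(M')\le g(M)$.

We claim that $Y'_{t,j}$ is $\frac\gamma{24}$-spread whenever $|\mu_t-1|\le\gamma/4$. View the links at $v_{t-1}$ as a multiset of $n\mu_t$ triples. The *load* of one of the $3n$ points is the number of these triples that contain it. If $n_0$ points have load 0, then
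$$\sum(\text{load}-1)^+=3n(\mu_t-1)+n_0.$$
Deleting a triple through an overloaded point lowers this sum by at least 1. So there is a matching of size at least $n-2n(\mu_t-1)-n_0$, and therefore $n_0\ge\gamma n/2$.

It follows that in one of the three parts, at least a $\gamma/6$ fraction of the points have load 0. Let $A$ be the event that the point of this part chosen by $\sigma_t$, in the $j$-th group of coordinates, has load 0. Since $\mu_t\ge\frac34$, we have $\Pr[A]<1$ and
$$\mathbb E[Y'_{t,j}\mid A]=-\frac{\mu_t}3\le-\frac14,\qquad\mathbb E[Y'_{t,j}\mid A^c]\ge\frac{\mu_t}3\Pr[A]\ge\frac\gamma{24}.$$
This proves the claim.

Lemma 3 now applies with $a=\gamma/24$ and $\mathbb Eb\le4D/\gamma$. With Lemma 2 it gives $\frac32\Gamma\ge\frac\gamma{24}\lambda(d,h')-\frac16\Gamma$, so $\Gamma\ge\gamma\lambda(d,h')/40$. Since $(h'+1)^3\ge\Delta$, we obtain hardness within
$$1+\Omega\big(\min\{1,\sqrt{\ln\Delta/l}\}\big).$$

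Fix a large constant $K_0$. The bound above suffices when $\ln\Delta\le K_0l$. When $\ln\Delta>K_0l$, use Lemma 4: an $\alpha$-approximation for OVC$(l,\Delta)$ yields an $\alpha l$-approximation for set cover. Trevisan's theorem then gives hardness within $\ln\Delta/(2l)\ge1+\rho(l,\Delta)/8$. ■

## 3 The Overlapping Vital Core Problem

We scale an optimal solution of (1) by $1+\varepsilon$, round its coordinates independently, and repair each core separately. In a large core, some cut will usually be deficient. The task is to show that the repair is nevertheless cheap, with a cost that falls exponentially in $\varepsilon^2r(C)/(1+\varepsilon)$.

### 3.1 Preliminary Results

In this subsection $G$ is any connected multigraph with costs $c\ge0$, and $k$ is a positive integer. For $z\ge0$, the *repair cost* is
$$\Phi_k(z)=\min\{cw:\ w\ge0,\ (z+w)(\delta(S))\ge k\text{ for every cut }\delta(S)\}.$$

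**Theorem 7 (Jain [9])** *Given an integer vector $z\ge0$, one can find in polynomial time an integer vector $w\ge0$ such that $z+w$ is $k$-edge connected and $cw\le2\Phi_k(z)$.*

This is Jain's theorem for weakly supermodular requirements. It is applied to the residual requirement left after taking the integer part of an optimal fractional repair.

A *rounding* of $y\ge0$ is a random vector with independent coordinates $z_e\in\{\lfloor y_e\rfloor,\lceil y_e\rceil\}$ and mean $y$. A *Poisson sample* of $y$ has independent Poisson coordinates and mean $y$.

**Lemma 8** *The expectation of $\Phi_k$ at a rounding of $y$ is at most its expectation at a Poisson sample of $y$.*

**Proof:** The function $\Phi_k$ is convex. Fix all coordinates but one, and interpolate linearly between the integer values of that coordinate. The interpolant is convex, and its value at $y_e$ is the expectation under rounding. Apply Jensen's inequality, one coordinate at a time. ■

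The next lemma completes a sample to a packing of spanning trees. Its proof uses a Poisson clock, as in [4].

**Lemma 9** *Let $y\ge0$ have value at least $2m>0$ on every cut, let $z$ be a Poisson sample of $y$, and let $q$ be a positive integer. There is an integer vector $u\ge0$, depending only on $z$, such that $z+u$ contains $q$ edge-disjoint spanning trees and*
$$\mathbb E\,cu\le\frac{cy}m\;\mathbb E(q-N_m)^+,$$
*where $N_m$ is a Poisson variable with mean $m$.*

**Proof:** For $A\subseteq E$, let $\kappa(A)+1$ be the number of components of $(V,A)$. Summing over the cuts of these components gives $y(E\setminus A)\ge m\kappa(A)$. For an integer vector $z'\ge0$ and an integer $j\ge0$, put
$$\operatorname{def}_j(z')=\max_{A\subseteq E}\big(j\kappa(A)-z'(E\setminus A)\big).$$
By the matroid union theorem [17], $j(|V|-1)-\operatorname{def}_j(z')$ is the largest number of edges in $j$ disjoint forests of $z'$.

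The maximand is supermodular, so there is a maximizer $A^*$ that contains all the others. Adding an edge never raises $\operatorname{def}_j$, and adding an edge outside $A^*$ lowers it by 1. For $j\ge1$, using $A^*$ in the formula for $\operatorname{def}_{j-1}$ gives
$$y(E\setminus A^*)\ge m\kappa(A^*)\ge m\big(\operatorname{def}_j(z')-\operatorname{def}_{j-1}(z')\big).\tag{3}$$

Fix $\alpha\ge0$ and let $E_\alpha=\{e:c_e\le\alpha\}$. Start with $q$ copies of $E_\alpha$, and let copies of each edge $e$ arrive as an independent Poisson process of rate $y_e$. Let $F_j(t)$ be the expected value of $\operatorname{def}_j$ at time $t$. Then $F_0=0$, and $F_j(0)\le j\kappa(E_\alpha)$ for $j\le q$. By (3),
$$F_j'\le-m(F_j-F_{j-1}).$$
The functions $B_j(t)=\kappa(E_\alpha)\,\mathbb E(j-N_{mt})^+$ satisfy all these relations with equality. If $F_{j-1}\le B_{j-1}$, then $e^{mt}(F_j-B_j)$ is non-increasing. By induction, $F_q(1)\le B_q(1)$.

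Now take a largest union of $q$ forests in $z$. Complete it to $q$ spanning trees by the matroid greedy algorithm, with $q$ further copies of every edge available, and let $u$ consist of the added edges. The expected number of added edges that cost more than $\alpha$ is $F_q(1)$. Integrating over $\alpha$,
$$\mathbb E\,cu\le\mathbb E(q-N_m)^+\int_0^\infty\kappa(E_\alpha)\,d\alpha\le\mathbb E(q-N_m)^+\int_0^\infty\frac{y(E\setminus E_\alpha)}m\,d\alpha .$$
The last integral equals $cy/m$. ■

Following Karger [11], we consider the cuts that meet a spanning tree at most twice. There may be quadratically many of them, but each tree edge needs only four chains of sets to describe them.

**Lemma 10** *Let $T$ be a spanning tree. To each $f\in T$ one can assign four chains of edge sets, depending only on $T$ and $f$, with the following properties.*

1. *A cut that meets $T$ exactly in $f$ belongs to a chain of $f$.*
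2. *A cut that meets $T$ exactly in $f$ and $f'$ is a disjoint union of four sets, possibly empty. Two come from different chains of $f$, and two from different chains of $f'$.*

**Proof:** Let $K_f$ be the fundamental cut of $f$. For each of the two components $X$ of $T-f$, root $X$ at its end of $f$ and list its vertices in depth-first preorder. Order $K_f$ by the position of the end lying in $X$. The prefixes of this order form one chain and the suffixes form another, giving four chains in all. Each contains $K_f$, which proves (1).

In (2), the cut is the disjoint union of $K_f\setminus K_{f'}$ and $K_{f'}\setminus K_f$. Let $X$ be the component of $T-f$ that contains $f'$. An edge of $K_f$ lies in $K_{f'}$ exactly when its end in $X$ is below $f'$. These vertices are consecutive in preorder. So $K_f\setminus K_{f'}$ is the disjoint union of a prefix and a suffix. The same holds with $f$ and $f'$ exchanged. ■

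We come to the main lemma. In [12], the fundamental cuts of each sampled tree are tested against the other trees, which are independent of it. We adapt this idea by splitting the sample into three parts, and testing each part against trees drawn from the other two.

**Lemma 11** *There is an absolute constant $K$ with the following property. Let $x\ge0$ have value at least $k$ on every cut, let $\varepsilon>0$, and let $z$ be a rounding of $(1+\varepsilon)x$. Then $\mathbb E\,\Phi_k(z)\le\psi(k,\varepsilon)\,cx$, where*
$$\psi(k,\varepsilon)=\frac Kk\Big(1+\frac1\varepsilon\Big)\exp\Big(-\frac{k\varepsilon^2}{1200(1+\varepsilon)}\Big).$$

**Proof:** Put $\beta=k\varepsilon^2/(1+\varepsilon)$. By Lemma 8 we may take $z=z^1+z^2+z^3$, where the $z^j$ are independent Poisson samples of $y=(1+\varepsilon)x/3$.

*Step 1: tree packings.* Apply Lemma 9 to each $z^j$, with $m=(1+\varepsilon)k/6$ and $q=\lceil3k/20\rceil$. We obtain a vector $u^j$, and a family $\mathcal T_j$ of $q$ disjoint spanning trees in $\hat z^j=z^j+u^j$. Both depend only on $z^j$. Since $t^+\le10e^{t/10}$ and $1-e^{-1/10}\ge0.095$,
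$$\mathbb E(q-N_m)^+\le10e^{q/10-0.095m}\le12e^{-(1+\varepsilon)k/1200}.$$
As $cy/m=2cx/k$ and $\beta\le(1+\varepsilon)k$, it follows that
$$\mathbb E\,cu^j\le\frac{24}k\,e^{-\beta/1200}\,cx,\qquad\mathbb E\,c\hat z^j\le25(1+\varepsilon)\,cx.\tag{4}$$

*Step 2: shortfalls.* For a chain $\mathcal F$ of edge sets, define
$$\xi_i(\mathcal F)=\max_{F\in\mathcal F}\Big(\big(1+\tfrac\varepsilon2\big)\frac{x(F)}3-\frac{\varepsilon k}{24}-z^i(F)\Big)^+.$$
Let $\theta=\varepsilon/(1+\varepsilon)$. Along a fixed chain,
$$Z(F)=\exp\big((1-e^{-\theta})\,y(F)-\theta z^i(F)\big)$$
is a non-negative martingale of mean 1. Moreover,
$$(1-e^{-\theta})(1+\varepsilon)\ge\big(\theta-\tfrac12\theta^2\big)(1+\varepsilon)=\theta\big(1+\tfrac\varepsilon2\big).$$
So if $\xi_i(\mathcal F)\ge t>0$, then some $Z(F)$ is at least $e^{\theta t+\beta/24}$. By Doob's maximal inequality, this has probability at most $e^{-\theta t-\beta/24}$. Integrating over $t$,
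$$\mathbb E\,\xi_i(\mathcal F)\le(1+1/\varepsilon)\,e^{-\beta/24}.\tag{5}$$

Let $\xi_i(T,f)$ be the sum of $\xi_i$ over the four chains of $f\in T$. Suppose that a cut $\delta(S)$ meets $T$ at most twice. Summing over the at most four sets given by Lemma 10,
$$\sum_{f\in T\cap\delta(S)}\xi_i(T,f)\ \ge\ \big(1+\tfrac\varepsilon2\big)\frac k3-\frac{\varepsilon k}6-z^i(\delta(S))\ =\ \frac k3-z^i(\delta(S)).\tag{6}$$

*Step 3: the repair.* Let $\chi^f$ be the unit vector of the edge $f$. For $i=1,2,3$, define
$$w^i=\frac{12}q\sum_{j\ne i}\ \sum_{T\in\mathcal T_j}\ \sum_{f\in T}\xi_i(T,f)\,\chi^f .$$
We claim that $\sum_i(\hat z^i+w^i)$ has value at least $k$ on every cut.

Consider a cut with $\sum_j\hat z^j(\delta(S))<k$. Each of the three terms is at least $q$, and $k\le20q/3$. So the two smallest terms are both below $17q/6$.

Let $j$ be the index of either of these terms, and suppose that $a$ trees of $\mathcal T_j$ meet the cut at most twice. Then $a+3(q-a)<17q/6$, and so $a>q/12$. For every $i$, at least one of the two indices $j$ differs from $i$. By (6),
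$$w^i(\delta(S))\ge k/3-z^i(\delta(S)).$$
Summing over $i$ proves the claim. Hence $\Phi_k(z)\le\sum_i(cu^i+cw^i)$.

*Step 4: the cost.* For $j\ne i$, the trees of $\mathcal T_j$ and their chains are independent of $z^i$. Their total cost is at most $c\hat z^j$. By (4), (5) and $12/q\le80/k$,
$$\mathbb E\sum_icw^i\le\frac{80}k\cdot6\cdot4\Big(1+\frac1\varepsilon\Big)e^{-\beta/24}\cdot25(1+\varepsilon)\,cx.$$
Finally, $1+\varepsilon\le2+\beta\le25e^{\beta/25}$, and $\frac1{24}-\frac1{25}=\frac1{600}$. Adding the bound (4) for the vectors $u^i$ completes the proof. ■

### 3.2 Approximation Algorithm and Integrality Gap

**Algorithm R**

*Input:* An instance of OVC, and a rational $\varepsilon>0$.

1. Find an optimal solution $x$ of (1), separating by a minimum cut computation in each core.
2. Draw a rounding $z$ of $(1+\varepsilon)x$.
3. For each core $C$, apply Theorem 7 to $z$ on $G[C]$ with $k=r(C)$. Let $w^C$ be the resulting vector.
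4. Return $z+\sum_Cw^C$.

The algorithm runs in polynomial time, and its output is always feasible. The tree packings and chains of Section 3.1 are used only in its analysis.

**Theorem 12 (Approximation Guarantee of Algorithm R)** *Let $l\ge1$ and $\Delta\ge2$. For a suitable $\varepsilon$, the expected cost of Algorithm R on OVC$(l,\Delta)$ is at most $1+O(\rho(l,\Delta))$ times the optimum of (1).*

**Proof:** Apply Lemma 11 to each $G[C]$. The function $\psi$ decreases in $k$, and each edge lies in at most $\Delta$ cores. So the expected cost is at most
$$\big(1+\varepsilon+2\Delta\,\psi(l,\varepsilon)\big)\,cx.$$

Let $L=2400\ln\Delta/l$, and choose $\varepsilon$ between $\max\{L,\sqrt L\}$ and twice this value. Then $\varepsilon=O(\rho(l,\Delta))$ and $\varepsilon\ge1/\sqrt l$. Also $\varepsilon^2/(1+\varepsilon)\ge\frac12\min\{\varepsilon,\varepsilon^2\}\ge L/2$. Hence
$$\psi(l,\varepsilon)\le\frac{2K}{\Delta\sqrt l},\tag{7}$$
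and the ratio is at most $1+\varepsilon+4K/\sqrt l$. ■

**Corollary 13** *For all $l\ge1$ and $\Delta\ge2$, the integrality gap of (1) on OVC$(l,\Delta)$ is $1+\Theta(\rho(l,\Delta))$.*

**Proof:** Combine Theorems 5 and 12. ■

### 3.3 Special Cases

For VCC, Theorem 12 gives expected ratio $1+O(1/\sqrt l)$, whatever the value of $k\ge l$. Our constants are large, so this improves on [3] only for large $l$.

In the two-core instances of Theorem 5, the cores intersect and cover $V$. Every feasible solution is therefore $l$-edge connected as a whole. So the gap $1+\Omega(1/\sqrt l)$ occurs in the model of [3] itself, with $k=l$, as soon as two vital cores may overlap.

## 4 Extension: Nested Vital Cores

In a hierarchy of cores, $\Delta$ grows with the depth. We now show that nested cores can be discounted. Let $\Delta^*\ge1$ bound the number of cores that contain a common edge and are pairwise incomparable under inclusion. For a laminar family we may take $\Delta^*=1$.

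**Algorithm N**

*Input:* An instance of OVC with all requirements at least $l$, and rationals $\varepsilon>0$ and $0<\eta\le1$.

1. Assign each core $C$ to *level* $\lfloor\log_{1+\eta}(r(C)/l)\rfloor$. Let $r'(C)$ be the largest requirement on that level.
2. Form $G_C$ from $G[C]$ by contracting all edges that lie inside some core $C'\subsetneq C$ of the same level, and deleting loops.
3. Find an optimal solution $x$ of (1), and draw a rounding $z$ of $(1+\varepsilon)(1+\eta)x$.
4. For each core $C$, apply Theorem 7 to $z$ on $G_C$ with $k=r'(C)$. Return $z$ plus all these repairs.

**Proposition 14** *The output of Algorithm N is feasible. The vector $(1+\eta)x$ has value at least $r'(C)$ on every cut of $G_C$. Each edge belongs to at most $\Delta^*$ of the graphs $G_C$ on any one level.*

**Proof:** We show by induction on $|C|$ that the output is $r'(C)$-edge connected on $G[C]$. A cut that splits a core $C'\subsetneq C$ of the same level contains a cut of $G[C']$, and $r'(C')=r'(C)$. Every other cut is a cut of $G_C$, which was repaired in Step 4.

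The second claim holds because $r'(C)\le(1+\eta)r(C)$. For the third, if $C'\subsetneq C$ are on the same level, then no edge of $G[C']$ belongs to $G_C$. So the cores of one level whose graphs contain a given edge are pairwise incomparable. ■

**Theorem 15 (Approximation Guarantee of Algorithm N)** *For suitable $\varepsilon$ and $\eta$, the expected cost of Algorithm N is at most $1+O(\rho(l,2l\Delta^*))$ times the optimum of (1).*

**Proof:** On level $j$ we have $r'(C)\ge l(1+\eta)^j$, and therefore $\psi(r'(C),\varepsilon)\le(1+\eta)^{-j}\psi(l,\varepsilon)$. By Lemma 11 and Proposition 14, summing over the levels bounds the expected ratio by
$$(1+\eta)\Big(1+\varepsilon+2\Delta^*\big(1+\tfrac1\eta\big)\psi(l,\varepsilon)\Big).$$
Choose $\varepsilon$ as in Theorem 12, with $2l\Delta^*$ in place of $\Delta$, and let $\eta=\min\{\varepsilon,1\}$. Then $\eta\ge1/\sqrt l$. By (7), the ratio is at most $1+3\varepsilon+8K/l$. ■

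For $\Delta^*\ge2$, Theorem 5 shows that the excess over 1 in this bound is tight for (1) up to a factor $O(\sqrt{\ln(2l)})$. It is tight up to a constant factor when also $\Delta^*\ge l$.

**Corollary 16** *For a laminar family of cores of any depth, with arbitrary requirements of at least $l$, Algorithm N achieves expected ratio $\min\{15,\ 1+O(\sqrt{\ln(2l)/l})\}$ relative to (1).*

**Proof:** The second bound is Theorem 15. For the first, take $\varepsilon=\eta=1$, so that $z$ is a rounding of $4x$.

Fix a core $C$ and write $k=r'(C)$. The vector $4x$ has value at least $2k$ on every cut of $G_C$, and the union of $k$ disjoint spanning trees is $k$-edge connected. Apply Lemmas 8 and 9 with $m=q=k$. By Stirling's formula,
$$\mathbb E(k-N_k)^+=k\Pr[N_k=k]\le\sqrt{k/(2\pi)}.$$
So on $G_C$, the expectation $\mathbb E\Phi_k(z)$ is at most $4/\sqrt{2\pi k}$ times the cost of $x$ on the edges of $G_C$.

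Each edge belongs to at most one graph $G_C$ per level, and $k\ge2^j$ on level $j$. The expected ratio is therefore at most
$$4+8\sum_{j\ge0}(2\pi\,2^j)^{-1/2}<15.\qquad■$$

## 5 Conclusion

We have determined the integrality gap of OVC$(l,\Delta)$ for all $l\ge1$ and $\Delta\ge2$, up to a constant factor in its excess over 1. The first overlap raises this excess from $O(1/l)$ to $\Theta(1/\sqrt l)$. Further overlap costs only logarithmically in $\Delta$, and nesting alone never costs more than a constant factor.

Two questions remain. Our matching hardness result needs even $l$ and $\Delta\ge4$; we do not know whether a stronger relaxation can beat $1+\Theta(1/\sqrt l)$ for two or three cores. Also, the instances of Section 2 have crossing cores, so the exact order of the gap for laminar families is open.
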